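\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{\bf Sorting and pooling for the weighted clustered lasso problem: a characterization of the weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With equal weights, the proximal mapping of $\sum_{i<j}w_{ij}|x_i-x_j|$ is one isotonic projection, and coefficients that have fused never separate as the penalty grows. We determine all weights with these properties. Each property holds for all data if and only if $\sum_{k\ne i,j}|w_{ik}-w_{jk}|\le 2w_{ij}$ whenever $w_{ij}>0$. This follows from a local criterion that is valid for every generalized lasso regularizer. We then classify the connected graphs that carry such weights. Apart from twelve graphs on five or six vertices, they are the cycles, the paths with optional triangles at their ends, and the complete graphs with a matching or one of five small graphs removed. In all these cases the whole solution path is obtained from one subgradient in $O(n\log n)$ operations. Finally, we give a necessary and sufficient condition for Euclidean convex clustering of $n\ge9$ points in dimension at least two. There the weights must be products $w_{ij}=a_ia_j$, and the permitted relative variation of the factors has order exactly $n^{-3/2}$.
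\end{abstract}

\section{Introduction}
The weighted clustered lasso problem is
\begin{equation}\label{P}
\min_{x\in\R^n}\Big\{\frac12\|Ax-b\|^2+\beta\|x\|_1+\rho\,g_W(x)\Big\},\qquad
g_W(x):=\sum_{i<j}w_{ij}|x_i-x_j|,
\end{equation}
where $A\in\R^{m\times n}$, $b\in\R^m$, $\beta,\rho>0$ and $w_{ij}=w_{ji}\ge0$. The proximal mapping of its regularizer is obtained by soft-thresholding
\[
S_\rho(y):=\underset{x\in\R^n}{\rm argmin}\Big\{\frac12\|x-y\|^2+\rho\,g_W(x)\Big\};
\]
see \cite{FHHT,Yu}. Let $\Gamma$ be the graph whose edges are the pairs $ij$ with $w_{ij}>0$. Since $S_\rho$ acts separately on the components of $\Gamma$, {\em we assume throughout that $\Gamma$ is connected.}

Equal weights give the clustered lasso \cite{She}. For this case Lin, Liu, Sun and Toh \cite{LLST} showed that $S_\rho(y)$ is found by sorting $y$, subtracting a vector and pooling adjacent violators. Their semismooth Newton methods are built on this formula. They remark that the identity behind it, which writes $g_W$ as a linear function of the sorted vector, fails for unequal weights. Yet $g_W$ is always linear on the vectors with a given ordering, so the formula still makes sense if the subtracted vector may depend on that ordering. We ask for which weights it is correct. As we shall see, this amounts to asking when the path $\rho\mapsto S_\rho(y)$ never splits a fused edge, whatever $y$ is.

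Two such cases are classical: the chain \cite{FHHT} and the complete graph \cite{HJBV}, both with equal weights. On other graphs splits do occur, and Hoefling \cite{Hoe} detects them by maximum flows. The known sufficient conditions are of two kinds. Tibshirani and Taylor \cite{TT} treat $\|Dx\|_1$ with $DD^T$ diagonally dominant. This is easy to check, but it excludes the clustered lasso for $n\ge4$. Bach \cite{Bach}, for submodular penalties, and Burger et al.\ \cite{BGMEC}, for polyhedral seminorms, impose conditions on all the exponentially many subdifferentials. The second condition was studied further in \cite{BBCN}, and the related comparison of $S_\rho$ with the total variation flow on graphs in \cite{KSS}. Concave weights on a chain were used for pattern recovery in \cite{HWBK}. For vector-valued data, Chiquet et al.\ \cite{CGR} proved that equal weights give no splits; see also \cite{JVZ}. They also treat weights computed from scalar data $y$. That is a different question, since our weights must serve every $y$. We know of no earlier characterization of such weights, for scalar or for vector-valued data.

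We obtain the following results.
\begin{enumerate}
\item For any regularizer $\|Dx\|_1$, the projection formula, the absence of splits and the semigroup property are equivalent to a condition on the one-dimensional subdifferentials alone. For $g_W$ this condition is
\begin{equation}\label{E}
\sum_{k\ne i,j}|w_{ik}-w_{jk}|\le 2w_{ij}\qquad\mbox{for every edge $ij$ of $\Gamma$.}
\end{equation}
\item We list all graphs that carry a solution of \eqref{E}. For $n\ge7$, only small modifications of the chain and of the equally weighted complete graph remain.
\item Whenever \eqref{E} holds, the whole path can be computed from one subgradient in $O(n\log n)$ operations.
\item We characterize the weights for which Euclidean convex clustering of $n\ge9$ points in $\R^d$, $d\ge2$, never splits. In contrast to the scalar case, arbitrarily small perturbations of equal weights can create splits.
\end{enumerate}

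Section \ref{sec:crit} proves the criterion. Section \ref{sec:class} contains the classification and the algorithm. Vector-valued data are treated in Section \ref{sec:vec}, and Section \ref{sec:con} states what remains open.

\bigskip
\noindent{\bf Notation.}
We write $\Pi_{\cal C}$ for the projection onto a closed convex set $\cal C$, and $e_i$ for the $i$-th unit vector. Subgraphs are induced unless they are called spanning. A vertex is not counted among its own non-neighbors, and ``three non-neighbors'' means at least three. The path and the cycle on $k$ vertices are $P_k$ and $C_k$. The {\em claw} is the star with three leaves, and the {\em bowtie} consists of two triangles sharing a vertex. The {\em net} is a triangle with a pendant edge at each vertex. The {\em sun} is a triangle with, for each side, a further vertex joined to both ends of that side.

\section{Characterizing when the proximal mapping is a single projection}\label{sec:crit}

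\subsection{The criterion for a generalized lasso regularizer}
Let
\[
q(x)=\sum_{e=1}^N|\langle d_e,x\rangle|,\qquad
T_t(y)=\underset{x\in\R^n}{\rm argmin}\Big\{\frac12\|x-y\|^2+tq(x)\Big\}.
\]
By merging terms we may assume that the vectors $d_e$ are nonzero and pairwise nonparallel. The hyperplanes $d_e^\perp$ cut $\R^n$ into closed full-dimensional cones, the {\em chambers}, and $q$ is linear on each of them. The subdifferentials
\begin{equation}\label{subdiff}
\partial q(x)=\sum_{e:\langle d_e,x\rangle\ne0}\sgn(\langle d_e,x\rangle)\,d_e+\sum_{e:\langle d_e,x\rangle=0}[-d_e,d_e]
\end{equation}
are exactly the nonempty faces of the polytope $Z=\partial q(0)$. Each of them has a center of symmetry, and the one-dimensional ones are those whose second sum has a single term. For a face $F$, let $\pi_F$ be the point of its affine hull that is nearest to the origin.

The following lemma is what reduces our question to a local one.

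\begin{lemma}\label{lem:local}
If $\pi_F\in F$ for every one-dimensional face $F$ of $Z$, then $\pi_F\in F$ for every nonempty face.
\end{lemma}
\begin{proof}
The claim is trivial for vertices. We use induction on the dimension, and let $\dim F\ge2$. Within its affine hull, $F$ is given by the inequalities $\langle\nu_E,u-\pi_F\rangle\le h_E$, where $E$ runs over the facets of $F$ and $\nu_E$ is the outer unit normal. We must show that every $h_E$ is nonnegative. We have $\pi_E=\pi_F+h_E\nu_E$, and this point lies in $F$ by induction.

Fix $E$. As $\dim F\ge2$, there is a facet $E'$ with $\nu_{E'}\ne\pm\nu_E$. By central symmetry, $-\nu_{E'}$ is also the normal of a facet, so we may assume that $c:=\langle\nu_E,\nu_{E'}\rangle\in[0,1)$. From $\pi_E\in F$ we get $ch_E\le h_{E'}$, and from $\pi_{E'}\in F$ we get $ch_{E'}\le h_E$. Thus $c^2h_E\le h_E$, and so $h_E\ge0$.
\end{proof}

\begin{theorem}\label{thm:gen}
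The following statements are equivalent.
\begin{enumerate}
\item[(a)] If $\cal C$ is a chamber and $q=\langle v,\cdot\rangle$ on $\cal C$, then $T_t(y)=\Pi_{\cal C}(y-tv)$ for all $y\in\cal C$ and $t>0$.
\item[(b)] For all $y$, $e$ and $0<s<t$, if $\langle d_e,T_s(y)\rangle=0$, then $\langle d_e,T_t(y)\rangle=0$.
\item[(c)] $T_{s+t}=T_t\circ T_s$ for all $s,t>0$.
\item[(d)] $\pi_F\in F$ for every nonempty face $F$ of $Z$.
\item[(e)] Whenever $\langle d_e,x\rangle=0$ and $\langle d_f,x\rangle\ne0$ for all $f\ne e$, one has
\[
\Big|\sum_{f\ne e}\sgn(\langle d_f,x\rangle)\,\langle d_f,d_e\rangle\Big|\le\|d_e\|^2.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
A segment $F=v+[-d_e,d_e]$ contains $\pi_F$ if and only if $|\langle v,d_e\rangle|\le\|d_e\|^2$. Hence (d) and (e) are equivalent by Lemma \ref{lem:local}.

Assume (d). Starting from $x(0)=y$, let $x(t)$ move with velocity $-\pi_{F(t)}$, where $F(t)=\partial q(x(t))$. This velocity is orthogonal to every $d_e$ with $\langle d_e,x(t)\rangle=0$. So vanishing terms remain zero, and the velocity is constant until a further term vanishes. This defines a path with finitely many linear pieces. Along it no term changes sign, and $F(t)$ increases by \eqref{subdiff}. For $0\le s<t$, convexity of $F(t)$ gives
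\[
\frac{x(s)-x(t)}{t-s}=\frac1{t-s}\int_s^t\pi_{F(\tau)}\,d\tau\in F(t),
\]
that is, $x(t)=T_{t-s}(x(s))$. This proves (b) and (c). Moreover, $T_t(y)$ lies in every chamber that contains $y$. Minimizing over such a chamber gives (a).

Now suppose that (e) fails at $x^0$, and put $v=\sum_{f\ne e}\sgn(\langle d_f,x^0\rangle)d_f$. Replacing $x^0$ by $-x^0$ if necessary, we have $\mu:=\langle v,d_e\rangle/\|d_e\|^2>1$. Near $x^0$ the function $q$ equals $\langle v,\cdot\rangle+|\langle d_e,\cdot\rangle|$. Therefore, if $y$ is near $x^0$, $t$ is small and $\langle d_e,y\rangle=\varepsilon\|d_e\|^2$, then
\begin{equation}\label{soft}
\langle d_e,T_t(y)\rangle=\|d_e\|^2\,\sgn(\varepsilon-t\mu)\max\{|\varepsilon-t\mu|-t,0\}.
\end{equation}
Take $y=x^0+\varepsilon d_e$ with $\varepsilon>0$ small. The right-hand side is positive for $t<\varepsilon/(\mu+1)$, is zero from there until $t=\varepsilon/(\mu-1)$, and then becomes negative. So (a) and (b) fail. For $s=\varepsilon/(\mu+1)$ and small $t>0$, \eqref{soft} also gives $\langle d_e,T_t(T_s(y))\rangle<0=\langle d_e,T_{s+t}(y)\rangle$. So (c) fails as well.
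\end{proof}

\begin{remark}
Statement (d) is equivalent to the condition (MINSUB) of Burger et al.\ \cite{BGMEC}, and the averaging argument that follows it above goes back to that work. With $F$ replaced by its relative interior, it is the condition defining perfectly centered polytopes \cite{Bro,FW}. The new step is the reduction to (e). When the $d_e$ are linearly independent, all sign patterns occur in (e), so the diagonal dominance condition of \cite{TT} is then also necessary.
\end{remark}

\subsection{The criterion for the clustered lasso}
We call the weights {\em admissible} if they satisfy \eqref{E}.

\begin{theorem}\label{thm:graph}
For $q=g_W$, the statements of Theorem \ref{thm:gen} hold if and only if the weights are admissible.
\end{theorem}
\begin{proof}
The vectors are $d_{ij}=w_{ij}(e_i-e_j)$, one for each edge. If $x_i=x_j$, then the inequality in (e), divided by $w_{ij}$, reads
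\[
\Big|\sum_{k\ne i,j}\sgn(x_i-x_k)(w_{ik}-w_{jk})\Big|\le2w_{ij}.
\]
The signs can be prescribed arbitrarily, and maximizing over them gives \eqref{E}.
\end{proof}

If all weights are positive, the chambers are the images of ${\cal D}=\{x\mid x_1\ge\cdots\ge x_n\}$ under permutations. Let the permutation matrix $P_y$ sort $y$ in nonincreasing order. Then (a) becomes
\[
S_\rho(y)=P_y^T\Pi_{\cal D}\big(P_y(y-\rho v)\big),\qquad
v_i=\sum_{j\ {\rm sorted\ after}\ i}w_{ij}-\sum_{j\ {\rm sorted\ before}\ i}w_{ij}.
\]
For unit weights this is the formula of \cite{LLST}. For comparison, diagonal dominance is \eqref{E} with $w_{ik}+w_{jk}$ in place of $|w_{ik}-w_{jk}|$.

Theorem \ref{thm:gen} also settles the question for unit weights and a general design. Write $p(x)=\beta\|x\|_1+\rho\sum_{i<j}|x_i-x_j|$.

\begin{proposition}\label{prop:design}
Let $A$ have full column rank, put $K=(A^TA)^{-1}$, and let $x(t)$ minimize $\frac12\|Ax-b\|^2+tp(x)$. Zeros and ties in $x(t)$ persist as $t$ increases, for every $b$, if and only if the following two conditions hold.
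\begin{enumerate}
\item[(i)] For all $i\ne j$, the vector $c=K(e_i-e_j)$ satisfies $p(\bar c)\le\rho(c_i-c_j)$, where $\bar c$ is obtained from $c$ by replacing $c_i$ and $c_j$ by their mean.
\item[(ii)] For all $i$, the vector $c=Ke_i$ satisfies
\[
\sum_{k\ne i}|(\beta+\rho)c_k-\rho c_i|+\rho\sum_{k<l,\ k,l\ne i}|c_k-c_l|\le\beta c_i.
\]
\end{enumerate}
For $A=I$ these conditions reduce to $\rho\le\beta/(n-1)$.
\end{proposition}
\begin{proof}
The substitution $x=K^{1/2}x'$ turns the problem into a proximal one and replaces $\langle d_f,d_e\rangle$ in (e) by $\langle d_f,Kd_e\rangle$. Let $v=\sum_{f\ne e}\sgn(\langle d_f,x\rangle)d_f$.

If $d_e=\rho(e_i-e_j)$, then $v_i=v_j$, so $\langle v,c\rangle=\langle v,\bar c\rangle\le p(\bar c)$. Equality holds for generic $x\in d_e^\perp$ near $\bar c$. This gives (i). If $d_e=\beta e_i$, then
\[
\langle v,c\rangle=\sum_{k\ne i}\sgn(x_k)\big((\beta+\rho)c_k-\rho c_i\big)+\rho\sum_{k<l,\ k,l\ne i}\sgn(x_k-x_l)(c_k-c_l).
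\]
All terms are nonnegative when each $x_k$ is close to $(\beta+\rho)c_k-\rho c_i$. This gives (ii).
\end{proof}

\section{Classifying the admissible weights}\label{sec:class}

On a path, \eqref{E} says that the sequence of edge weights, extended by zero at both ends, is concave. On a cycle of length at least four, it says that the weights are equal. In this section we find all graphs on which \eqref{E} can be satisfied.

\subsection{Rigid subgraphs}
For a graph on a vertex set $U$, with positive weights on its edges and zero weights elsewhere, put
\[
R_{ij}=2w_{ij}-\sum_{k\in U\setminus\{i,j\}}|w_{ik}-w_{jk}|\qquad\mbox{for each edge $ij$.}
\]

\begin{definition}
A graph is {\em rigid} if there are multipliers $\lambda_e\ge0$ on its edges such that the edges with $\lambda_e>0$ form a connected spanning subgraph, and $\sum_e\lambda_eR_e\le0$ for all positive edge weights.
\end{definition}

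\begin{lemma}\label{lem:rigid}
Let the weights be admissible, and let $U$ induce a rigid subgraph of $\Gamma$. Then every vertex $z\notin U$ has the same weight $c_z$ to all vertices of $U$. If some vertex of $U$ has three non-neighbors in $U$, then $U$ is the whole vertex set.
\end{lemma}
\begin{proof}
By \eqref{E}, $R_{ij}\ge\sum_{z\notin U}|w_{iz}-w_{jz}|\ge0$ for each edge $ij$ in $U$. Both quantities must vanish when $\lambda_{ij}>0$, and the first claim follows. If $U$ is not the whole vertex set, then $c_z>0$ for some $z$. If $i\in U$ had three non-neighbors in $U$, then \eqref{E} on the edge $iz$ would give $3c_z\le2c_z$.
\end{proof}

Call two edges {\em partners} if they form an induced $P_3$. Define a symmetric matrix $C$, indexed by the edges, by $(Cw)_e=2w_e-\sum_{f\ {\rm partner\ of}\ e}w_f$. Then
\begin{equation}\label{cartan}
R_{ij}=(Cw)_{ij}-\sum_{k\ {\rm adjacent\ to}\ i\ {\rm and}\ j}|w_{ik}-w_{jk}|,
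\end{equation}
so $\sum_e\lambda_eR_e\le\langle C\lambda,w\rangle$. In particular, the inequality required for rigidity holds if $C\lambda=0$.

\begin{lemma}\label{lem:basic}
The cycles $C_k$ with $k\ge4$, the claw, the net, the sun and the bowtie are rigid.
\end{lemma}
\begin{proof}
In all of these graphs but the bowtie, every edge has exactly two partners, and we take $\lambda\equiv1$. In the bowtie we take $\lambda=1$ on the four edges at the center and $\lambda=0$ on the other two. In each case $C\lambda=0$.
\end{proof}

The first four entries of this list appear in a theorem of Roberts and Wegner \cite{Rob,Weg}; see \cite{LO} for the description by a numbering.

\begin{proposition}\label{prop:RW}
A graph contains no $C_k$ with $k\ge4$, no claw, no net and no sun if and only if its vertices can be numbered so that, whenever $i<j<k$ and $ik$ is an edge, $ij$ and $jk$ are edges too.
\end{proposition}

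Such graphs are called {\em proper interval graphs}, and their subgraphs inherit the numbering. Consider a connected one on $\{1,\dots,n\}$, and let $r_i$ be the largest neighbor of $i<n$. Then $r_i>i$, the sequence is nondecreasing, and $i<j$ are adjacent exactly when $j\le r_i$. We denote the graph by its code $[r_1\cdots r_{n-2}]$. For example, $[2345]$ is $P_6$, and $[2346]$ is $P_6$ with the edge $46$ added.

If some vertex $i$ has three non-neighbors, then after reversing the numbering if necessary,
\begin{equation}\label{r1}
r_1\le n-3.
\end{equation}
Indeed, we may assume that two of these non-neighbors exceed $i$. They are then non-neighbors of $1$. So is the third if it exceeds $i$, and otherwise so is $i$ itself.

\subsection{Proper interval graphs on six vertices}

\begin{proposition}\label{prop:six}
Consider a connected proper interval graph on six vertices that contains no bowtie and has a vertex with three non-neighbors. Up to isomorphism, it is $[2345]$ or $[2346]$, or it is rigid. Apart from these two graphs, those that carry admissible weights are exactly $[3346]$ and
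\begin{equation}\label{seven}
[2355],\ [2356],\ [2366],\ [2455],\ [2666],\ [3556],\ [3666].
\end{equation}
\end{proposition}

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|l|l|}
\hline
graph & nonzero multipliers (value: edges) & admissible weights\\
\hline
$[2366]$ & 2: 23;\quad 1: 12, 34, 35, 36 & $w_{23}=2$, others 1\\
$[2455]$ & 1: 12, 23, 24, 35, 45, 56 & all 1\\
$[2666]$ & 2: 12;\quad 1: 23, 24, 25, 26 & $w_{12}=2$, others 1\\
$[3346]$ & 2: 34;\quad 1: 13, 23, 45, 46 & $w_{34}=2$, others 1\\
$[3556]$ & 1: 12, 13, 24, 25, 34, 35, 46, 56 & all 1\\
\hline
$[2466]$ & 2: 12, 23, 24;\quad 1: 35, 36, 45, 46 & none ($w_{24}=w_{34}=w_{45}$)\\
$[2555]$ & 2: 12, 25, 56;\quad 1: 23, 24, 35, 45 & none ($w_{25}=w_{35}$)\\
$[2556]$ & 4: 12;\ \ 3: 24, 25;\ \ 2: 23, 46, 56;\ \ 1: 34, 35 & none ($w_{24}=w_{34}$)\\
$[2566]$ & 3: 12;\quad 2: 23, 24, 25;\quad 1: 36, 46, 56 & none ($w_{24}=w_{34}=w_{46}$)\\
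$[3456]$ & 2: 13, 24, 34, 35, 46;\quad 1: 12, 23, 45, 56 & none ($w_{13}=w_{23}$)\\
\hline
\end{tabular}
\caption{Solutions of $C\lambda=0$. The equalities in parentheses would be forced by admissibility.}\label{tab}
\end{table}

\begin{proof}
By \eqref{r1} we may assume that $r_1\in\{2,3\}$. The last three digits of the code are one of
\[
345,\,346,\,355,\,356,\,366,\,445,\,446,\,455,\,456,\,466,\,555,\,556,\,566,\,666,
\]
which gives 28 codes. The six graphs $[2446]$, $[3355]$, $[3356]$, $[3366]$, $[3446]$, $[3466]$ contain a bowtie. The five graphs $[3345]$, $[2445]$, $[3445]$, $[3455]$, $[3555]$ are the reversals of $[2346]$, $[2355]$, $[2356]$, $[2456]$, $[2556]$. Setting aside these eleven codes, and also $[2345]$ and $[2346]$, we are left with fifteen.

Ten of them are rigid by the multipliers in Table \ref{tab}. Suppose that one of these ten has admissible weights. Then $R_{ij}$ and the sum in \eqref{cartan} vanish whenever $\lambda_{ij}>0$. Hence $Cw=0$ on the support of $\lambda$. This support is a connected component of the partner relation, so $w$ is proportional to $\lambda$ on it, by the Perron--Frobenius theorem. In the last five rows, the vanishing of the sums in \eqref{cartan} gives the equalities in parentheses, which contradict this proportionality. In the first five rows, the listed weights satisfy \eqref{E}. Five graphs remain.

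For $[2355]$, where $w_{46}=0$, and for $[2356]$, expanding the definitions gives
\[
R_{12}+2R_{23}+R_{34}+2R_{35}+R_{56}\le(w_{35}-w_{46})-|w_{35}-w_{45}|-|w_{45}-w_{46}|\le0.
\]
So both are rigid. Admissible values of $(w_{12},w_{23},w_{34},w_{35},w_{45},w_{46},w_{56})$ are $(4,8,5,7,5,0,6)$ and $(2,4,3,3,3,2,2)$, respectively.

For $[2456]$ we have
\begin{align*}
&R_{12}+R_{23}+2R_{24}+R_{45}+R_{46}\\
&\quad\le-w_{12}+(w_{24}-w_{34})+(w_{23}-w_{35})\\
&\qquad-|w_{24}-w_{34}|-|w_{23}-w_{34}|-|w_{34}-w_{35}|\ \le\ -w_{12}.
\end{align*}
This graph is rigid and has no admissible weights.

For $[3566]$, where $w_{26}=0$, and for $[3666]$, we have
\begin{align*}
R_{12}&\le2w_{12}-(w_{13}-w_{23})-w_{24}-w_{25}-w_{26},\\
R_{13}&\le2w_{13}-(w_{12}-w_{23})-w_{34}-w_{35}-w_{36},\\
R_{3k}&\le2w_{3k}-w_{13}-(w_{23}-w_{2k}),\qquad k=4,5,6.
\end{align*}
Thus $R_{12}+2R_{13}+R_{34}+R_{35}+R_{36}\le0$, and both graphs are rigid. For admissible weights, both sides of all five inequalities vanish. The terms dropped from $R_{34}$ and $R_{36}$ then give $w_{36}=w_{46}=w_{34}$, and the last line gives $w_{24}=w_{26}$. This excludes $[3566]$. On $[3666]$, weight $3$ on the triangle $123$ and weight $2$ on the other edges is admissible.
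\end{proof}

\begin{remark}
The partner relation defines what is known as the Gallai graph. The multipliers in Table \ref{tab} are the positive null vectors of affine Dynkin diagrams, familiar from Smith's description of the graphs with largest eigenvalue $2$ \cite{Smi}.
\end{remark}

\subsection{The classification}

\begin{theorem}\label{thm:class}
A connected graph on $n$ vertices is the graph of some admissible weights if and only if it is isomorphic to one of the following:
\begin{enumerate}
\item[(I)] a cycle, or the path $1,2,\dots,n$ together with none, one or both of the edges $\{1,3\}$ and $\{n-2,n\}$;
\item[(II)] a complete graph from which the edges of a (possibly empty) matching, or of one copy of $P_3$, $P_4$, $C_3$, $C_4$ or $C_5$, have been deleted;
\item[(III)] the net, the sun, $[244]$, $[245]$, $[255]$, or one of the seven graphs \eqref{seven}.
\end{enumerate}
\end{theorem}
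\begin{proof}
In case (I), give weight $1$ to the edges that lie in triangles and weight $2$ to the others. In case (II), and for the net and the sun, unit weights are admissible, because at most two other vertices are adjacent to exactly one end of any edge. The graphs \eqref{seven} were treated in Proposition \ref{prop:six}. Deleting a vertex preserves \eqref{E}, and deleting vertex $1$ from $[2355]$, $[2356]$ and $[2366]$ gives $[244]$, $[245]$ and $[255]$.

Conversely, let the weights be admissible. In each case below we assume that the earlier cases do not apply.

{\em Case 1: $\Gamma$ contains a net, a sun or $C_k$ with $k\ge6$.} This subgraph is rigid and has a vertex with three non-neighbors. By Lemma \ref{lem:rigid} it is all of $\Gamma$.

{\em Case 2: a set $U$ induces a claw, a bowtie or $C_5$.} Some $i\in U$ has two non-neighbors in $U$. Let $z\notin U$ have $c_z>0$. In \eqref{E} for the edge $iz$, these two vertices already contribute $2c_z$. Hence $w_{zz'}=c_{z'}$ for every other $z'\notin U$. By connectivity, $c_z>0$ for all $z\notin U$, and so every such $z$ is adjacent to all other vertices. The missing edges form $C_3$, $C_4$ or $C_5$, respectively.

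{\em Case 3: a set $U$ induces $C_4$.} Let $i,j$ be opposite vertices of $U$. If $z,z'\notin U$ were adjacent with $c_z>0=c_{z'}$, then $z,z',i,j$ would form a claw. Hence $c_z>0$ for all $z\notin U$. Suppose that such a $z$ has two non-neighbors $z'$ and $z''$. Then $z,i,z',j$ induce $C_4$, and $z''$ is adjacent to $i$ but not to $z$. This contradicts Lemma \ref{lem:rigid}. So the missing edges form a matching.

{\em Case 4: no vertex has three non-neighbors.} The complement of $\Gamma$ is a disjoint union of paths and cycles. As $\Gamma$ contains no $C_4$, the complement has no induced pair of disjoint edges. It therefore has at most one component with an edge, and that component is $P_2$, $P_3$, $P_4$, $C_3$, $C_4$ or $C_5$.

{\em Case 5: the remaining graphs.} By Proposition \ref{prop:RW}, $\Gamma$ is a proper interval graph. It has no bowtie, and we may assume \eqref{r1}, so that $n\ge5$. For $n=5$ the possible codes are $[234]$, $[235]$, $[244]$, $[245]$ and $[255]$, of which the first two are in (I). For $n=6$ we use Proposition \ref{prop:six}, noting that $[2345]$, $[2346]$ and $[3346]$ are in (I).

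Let $n\ge7$. By Proposition \ref{prop:six} and Lemma \ref{lem:rigid}, a connected subgraph on six vertices is of one of two kinds. Either it is {\em thin}, meaning that its code is $[2345]$, $[2346]$ or $[3345]$, or it is {\em thick}, meaning that no vertex has three non-neighbors in it. In a thick subgraph the first four vertices form a clique, and so do the last four. A thin one has no clique of size four. It follows that the windows of six consecutive vertices are all thick or all thin.

Suppose that they are all thick. Since $n\ge7$, any four consecutive vertices then form a clique, and $4\le r_1\le n-3$. The set $\{1,2,r_1,r_1+1,r_1+2,r_1+3\}$ is connected and contains a clique of size four, and vertex $1$ has three non-neighbors in it. It is neither thin nor thick, which is impossible.

So all windows are thin. Then no pair $\{k,k+3\}$ is an edge. For $2\le k\le n-3$, some window contains both $k-1$ and $k+3$, so $\{k,k+2\}$ is not an edge. Thus $\Gamma$ is in (I).
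\end{proof}

In case (II) the values of the weights are also tightly constrained. The total deviation of a row from a constant is at most of the order of a single weight.

\begin{proposition}\label{prop:near}
If there is $c>0$ with $\sum_{k\ne i}|w_{ik}-c|\le c$ for all $i$, then the weights are admissible. Conversely, let admissible weights have a graph of type (II) with $n\ge7$, and let $\bar w$ be their mean over all pairs. Then
\[
\sum_{k\ne i}|w_{ik}-\bar w|\le\frac{4n}{n-6}\,\bar w\qquad\mbox{for all } i.
\]
\end{proposition}
\begin{proof}
Put $\delta_{ij}=\sum_{k\ne i,j}|w_{ik}-w_{jk}|$. Under the first hypothesis, $\delta_{ij}\le2c-2|w_{ij}-c|\le2w_{ij}$.

For the converse, let $\mu_i=\sum_{k\ne i}w_{ik}/(n-1)$. Nonadjacent vertices $i,j$ have at least $n-4$ common neighbors $l$. For each of them, \eqref{E} on $il$ and $jl$ gives $w_{jl}\le2w_{il}$ and
\[
\delta_{ij}\le(2w_{il}-w_{jl})+(2w_{jl}-w_{il})+|w_{il}-w_{jl}|\le4w_{il}.
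\]
Averaging over $l$ gives $\delta_{ij}\le4(n-1)\mu_i/(n-4)$. Each $i$ has at most two non-neighbors, so
\[
\frac1{n-1}\sum_{j\ne i}\delta_{ij}\le\kappa\mu_i,\qquad\kappa:=\frac{2n}{n-4}.
\]
Since $|w_{ik}-\mu_k|\le\sum_{j\ne i,k}|w_{ik}-w_{jk}|/(n-1)$, we get $\sum_{k\ne i}|w_{ik}-\mu_k|\le\kappa\mu_i$. Since $|\mu_i-\mu_j|\le\delta_{ij}/(n-1)$, we get $|\mu_i-\bar w|\le\kappa\mu_i/n$. The last bound yields $\sum_k|\mu_k-\bar w|\le\kappa\bar w$ and $\mu_i\le\bar w(n-4)/(n-6)$. The required sum is therefore at most $\kappa(\mu_i+\bar w)\le4n\bar w/(n-6)$.
\end{proof}

\subsection{On the computation of the solution path}
Call the connected components of the edges with $x_i=x_j$ the {\em groups} of $x$. If $v\in F=\partial g_W(x)$, then $\pi_F$ is obtained by averaging $v$ over each group. For admissible weights, a subgradient at $y$ remains a subgradient along the whole path. The construction in the proof of Theorem \ref{thm:gen} thus takes the following form.

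\begin{algorithm}[ht]
\caption{\small{\bf: A pooling method for the path $\rho\mapsto S_\rho(y)$}}\label{alg}
{\bf Input:} admissible weights, $y\in\R^n$, and $v_i=\sum_jw_{ij}\sgn(y_i-y_j)$.
\begin{algorithmic}[1]
\STATE Set $\rho=0$ and $x=y$, and form the groups of $x$.
\STATE Give each group $B$ the velocity $-|B|^{-1}\sum_{i\in B}v_i$. Stop if only one group is left.
\STATE Increase $\rho$ until two groups joined by an edge have the same value. Merge all such groups, and go to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
Given $v$, Algorithm \ref{alg} can be carried out in $O(n\log n)$ operations.
\end{proposition}
\begin{proof}
We show that it is enough to watch a set of $O(n)$ edges of which only $O(1)$ leave any group. Keep their collision times in a heap, and store the value of each group as an affine function of $\rho$. Merging $k$ groups then costs $O(k\log n)$ operations, and the bound follows.

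Case (III) is finite. In case (I) we watch all edges, and at most four leave a connected set. In case (II), renumber so that $y_1\ge\cdots\ge y_n$. Then $x_i\ge x_j$ along the path for every edge with $i<j$. Watch the edges with $j-i\le5$. The ends of a longer edge have a common neighbor between them, since each has at most two non-neighbors. By induction they are joined by an increasing chain of watched edges, and they are tied exactly when the whole chain is. Finally, a group with extreme indices $i<j$ contains every common neighbor of $i$ and $j$ between them. It therefore omits at most four indices of $\{i,\dots,j\}$, so only $O(1)$ watched edges leave it.
\end{proof}

Computing $v$ takes $O(n)$ operations in case (I). In case (II) it takes $O(n\log n+L)$ operations if the weights are given by a common value and a list of $L$ exceptions.

\section{Characterizing the weights for vector-valued data}\label{sec:vec}

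Now let $y=(y_1,\dots,y_n)$ with $y_i\in\R^d$ and $d\ge2$, and consider
\begin{equation}\label{CC}
x(t)=\underset{x\in(\R^d)^n}{\rm argmin}\Big\{\frac12\|x-y\|^2+tG(x)\Big\},\qquad G(x)=\sum_{i<j}w_{ij}\|x_i-x_j\|,
\end{equation}
where all norms are Euclidean. We say that \eqref{CC} {\em never splits} if, for all $y$, all edges $ij$ and all $0<s<t$, the equality $x_i(s)=x_j(s)$ implies $x_i(t)=x_j(t)$. Data on a line reproduce the scalar problem, so such weights are admissible. We call $x$ {\em centered} if $\sum_ix_i=0$.

\subsection{Necessary conditions}
Fix an edge $ij$ and a set $U$ of indices containing $i$ and $j$. Let ${\cal L}=\{x\in(\R^d)^U\mid x_i=x_j\}$, and let $G_U$ be the part of $G$ involving only $U$, regarded as a function on $\cal L$. Call $x\in\cal L$ {\em regular} if no other two of its points coincide. At such an $x$, let $v$ and $H$ be the gradient and the Hessian of $G_U$, and put $z=-(I+H)^{-1}v$. For $\{k,l\}\ne\{i,j\}$ define
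\[
u_{kl}=\frac{x_k-x_l}{\|x_k-x_l\|},\qquad
\sigma_{kl}=u_{kl}+\frac{(I-u_{kl}u_{kl}^T)(z_k-z_l)}{\|x_k-x_l\|}.
\]
With all indices running over $U$, the equation $z+v+Hz=0$ reads
\begin{equation}\label{lin}
z_k+\sum_{l\ne k}w_{kl}\sigma_{kl}=0\quad(k\ne i,j),\qquad
2z_i+\sum_{k\ne i,j}(w_{ik}+w_{jk})\sigma_{ik}=0.
\end{equation}
Note that $\langle\sigma_{kl},u_{kl}\rangle=1$, and that $\|z\|\le\|v\|$ is bounded independently of $x$.

\begin{lemma}\label{lem:inf}
If \eqref{CC} never splits, then for every such $U$ and every regular $x$,
\begin{equation}\label{inf}
\Big\|\sum_{k\in U\setminus\{i,j\}}(w_{ik}-w_{jk})\sigma_{ik}\Big\|\le2w_{ij}.
\end{equation}
\end{lemma}
\begin{proof}
First let $U=\{1,\dots,n\}$. Take $y$ with $\Pi_{\cal L}(y)=x+v$, which leaves $\eta=y_i-y_j$ free. Let $\xi(t)$ solve \eqref{CC} restricted to $\cal L$; it does not depend on $\eta$. Then $\xi(1)=x$, and the implicit function theorem gives $\xi'(1)=z$. For $t$ near $1$, put
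\[
f(t)=t\sum_{k\ne i,j}(w_{ik}-w_{jk})\frac{\xi_i(t)-\xi_k(t)}{\|\xi_i(t)-\xi_k(t)\|}.
\]
The sum in \eqref{inf} is $f'(1)$. The pair $ij$ is fused at $t$ exactly when $\xi(t)$ solves \eqref{CC}. By subtracting the optimality conditions at $i$ and $j$, we see that this happens exactly when $\|\eta-f(t)\|\le2tw_{ij}$. If $\|f'(1)\|>2w_{ij}$, choose $\eta=f(1)-2w_{ij}f'(1)/\|f'(1)\|$. The inequality then holds at $t=1$ and fails for slightly larger $t$, which is a split.

It remains to pass from $U\cup\{r\}$ to $U$. Fix a unit vector $\omega$, put $x_r=\pm\tau\omega$, and let $\tau\to\infty$. Since $z$ is bounded, $\sigma_{kr}\to\mp\omega$, and we may assume that $z$ converges for each sign. When the two limits are averaged, the terms involving $r$ cancel in \eqref{lin} and \eqref{inf}. The average is therefore the unique solution of \eqref{lin} for $U$, and it satisfies \eqref{inf} by convexity.
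\end{proof}

We shall apply this lemma to very small configurations. Suppose that $|U|\ge4$, that $x$ is centered and regular, and that no three of its distinct points are collinear. Suppose also that any two distinct points are joined by a positive total weight. Replacing $x$ by $\varepsilon x$ leaves $v$ unchanged and replaces $H$ by $H/\varepsilon$, so $z\to-\Pi_{\ker H}(v)$ as $\varepsilon\downarrow0$. A vector $z'\in\ker H$ satisfies $z'_k-z'_l=\gamma_{kl}(x_k-x_l)$, and each nondegenerate triangle forces its three factors $\gamma_{kl}$ to agree. Hence $\ker H$ is spanned by $x$ and the translations. As $v$ is orthogonal to translations and $\langle v,x\rangle=G_U(x)$, we obtain
\begin{equation}\label{collapse}
z\longrightarrow-\frac{G_U(x)}{\|x\|^2}\,x\qquad\mbox{as }\varepsilon\downarrow0.
\end{equation}

\begin{proposition}\label{prop:rank}
If \eqref{CC} never splits, then $w_{ik}w_{jl}=w_{il}w_{jk}$ for any two disjoint edges $ij$ and $kl$.
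\end{proposition}
\begin{proof}
Take $U=\{i,j,k,l\}$ and suppose that the identity fails. Then $w_{ik}+w_{jk}$ and $w_{il}+w_{jl}$ are positive. Moreover, \eqref{inf} and the second equation in \eqref{lin} bound two independent linear combinations of $\sigma_{ik}$ and $\sigma_{il}$. These two vectors are therefore bounded uniformly in $x$. So is $\sigma_{kl}$, by the first equation in \eqref{lin}.

Let $\zeta\in\R^U$ be centered with $\zeta_i=\zeta_j>\zeta_k>\zeta_l$, and let $\omega$ be a unit vector. Apply \eqref{collapse} to centered noncollinear configurations $x$, and then let $x$ tend to the collinear configuration $(\zeta_r\omega)_{r\in U}$. At both stages we pass to subsequences on which the vectors $\sigma$ converge. In the limit, the identity $\langle\sigma_{rr'},u_{rr'}\rangle=1$ gives $\langle\sigma_{rr'},\omega\rangle=\sgn(\zeta_r-\zeta_{r'})$. Take the components of \eqref{lin} along $\omega$. They show that a positive multiple of $\zeta$ equals a vector that depends only on the weights. This is impossible, because the allowed vectors $\zeta$ fill a two-dimensional cone.
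\end{proof}

\begin{proposition}\label{prop:path}
If \eqref{CC} never splits, then $\Gamma$ contains no induced $P_7$.
\end{proposition}
\begin{proof}
Suppose that $U=\{1,\dots,7\}$ induces a path. Put $c_k=w_{k,k+1}$ for $1\le k\le6$, and $c_0=c_7=0$. Fix $i\in\{2,\dots,5\}$ and $j=i+1$, and take orthonormal vectors $\omega,\omega'$. Choose $x\in\cal L$ with $x_k-x_{k+1}=\varepsilon\omega$ for $k=i\pm1$, and $x_k-x_{k+1}=\omega'/\varepsilon$ for $|k-i|\ge2$. Put $\psi_k=c_k\sigma_{k,k+1}$ for $k\ne i$, with $\psi_0=\psi_7=0$. Then \eqref{lin} and \eqref{inf} give
\[
z_{i-1}=\psi_{i-2}-\psi_{i-1},\qquad z_{i+2}=\psi_{i+1}-\psi_{i+2},\qquad\|\psi_{i-1}+\psi_{i+1}\|\le2c_i.
\]
Let $\varepsilon\downarrow0$. Since $z$ is bounded, $\psi_{i\pm2}\to c_{i\pm2}\omega'$, and so $\psi_{i\pm1}$ are bounded. The definition of $\sigma$ on the two short edges now shows that $\langle z_{i-1}-z_{i+2},\omega'\rangle\to0$. Hence $\langle\psi_{i-1}+\psi_{i+1},\omega'\rangle\to c_{i-2}+c_{i+2}$. Also $\langle\psi_{i\pm1},\omega\rangle=c_{i\pm1}$. Taking the inner product with the unit vector $(4\omega+3\omega')/5$, we obtain
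\[
10c_i\ge4(c_{i-1}+c_{i+1})+3(c_{i-2}+c_{i+2}),\qquad i=2,\dots,5.
\]
Put $b_k=c_k+c_{7-k}$. Adding the cases $i=3,4$ gives $6b_3\ge7b_2+3b_1$, and adding the cases $i=2,5$ gives $10b_2\ge4b_1+7b_3$. By \eqref{E} on the two end edges, $2b_1\ge b_2$. Thus $\frac{17}{12}b_2\le b_3\le\frac87b_2$, which is impossible.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm:vec}
Let $d\ge2$ and $n\ge9$. Problem \eqref{CC} never splits if and only if there are $a_1,\dots,a_n>0$ such that, for all $i\ne j$, one has $w_{ij}=a_ia_j$ and
\begin{equation}\label{V}
|a_i-a_j|\,\|x_i\|\,G(x)\le a_ia_j(a_i+a_j)\,\|x\|^2\quad\mbox{for all centered $x$ with $x_i=x_j$.}
\end{equation}
For weights $w_{ij}=a_ia_j$, put $\theta=\max_ia_i/\min_ia_i$. Then \eqref{CC} never splits if $\theta\le1+3n^{-3/2}$, and it splits for some data if $\theta>1+17n^{-3/2}$.
\end{theorem}
\begin{proof}
{\em Necessity.} For $n\ge9$, every graph of type (I) contains an induced $P_7$. By Theorem \ref{thm:class} and Proposition \ref{prop:path}, $\Gamma$ is of type (II). If $w_{ik}=0$, then $i$ and $k$ have two common neighbors $j,l$, and $w_{ik}w_{jl}=0\ne w_{il}w_{jk}$. This contradicts Proposition \ref{prop:rank}, so $\Gamma$ is complete. By the same proposition, $a_i:=(w_{ij}w_{ik}/w_{jk})^{1/2}$ does not depend on $j$ and $k$, and then $w_{ij}=a_ia_j$.

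Now take $U=\{1,\dots,n\}$. By \eqref{lin}, the sum in \eqref{inf} equals $-2z_i(a_i-a_j)/(a_i+a_j)$. Thus $|a_i-a_j|\,\|z_i\|\le a_ia_j(a_i+a_j)$. By \eqref{collapse}, this gives \eqref{V} for a dense set of centered $x\in\cal L$, and hence for all of them.

{\em Sufficiency.} Let $0<s<t$, and let $B$ be a maximal set of indices on which $x(s)$ is constant. Let $\xi$ solve \eqref{CC} with parameter $t$ among the configurations that are constant on $B$. We show that $\xi=x(t)$. As in \cite{CGR,JVZ}, we do so by constructing the multipliers inside $B$. A subscript $B$ on a configuration denotes its common value on $B$, and we put $\alpha=\sum_{i\in B}a_i$.

The configuration $\delta=(\xi-x(s))/(t-s)$ is constant on $B$. It is centered, since $\xi$ and $x(s)$ have the same mean as $y$. Adding the strong convexity inequalities for these two minimizers gives
\[
\|\xi-x(s)\|^2\le(t-s)\big(G(x(s))-G(\xi)\big).
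\]
As $G$ is a seminorm, $\|\delta\|^2\le G(\delta)$. Applying \eqref{V} to $\delta$, we find that
\begin{equation}\label{speed}
|a_i-a_j|\,\|\delta_B\|\le a_ia_j(a_i+a_j)\le a_ia_j\alpha\qquad\mbox{for distinct }i,j\in B.
\end{equation}
The optimality conditions at $s$ give
\[
y_i-x_B(s)=a_ih+\sum_{j\in B}f_{ij}\quad(i\in B),\qquad f_{ij}=-f_{ji},\quad\|f_{ij}\|\le sa_ia_j,
\]
where $h=s\sum_{k\notin B}a_k(x_B(s)-x_k(s))/\|x_B(s)-x_k(s)\|$. The optimality of $\xi$ provides subgradients for all pairs not inside $B$, and those for the pairs $ik$ with $i\in B$ and $k\notin B$ are independent of $i$. They satisfy the optimality conditions at every $k\notin B$. At $i\in B$ they contribute a term $a_ih'$, where $\sum_{i\in B}(y_i-\xi_B)=\alpha h'$. Consequently $\alpha(h'-h)=-|B|(t-s)\delta_B$, and
\[
y_i-\xi_B-a_ih'=\sum_{j\in B}f'_{ij},\qquad f'_{ij}:=f_{ij}+(t-s)\frac{a_i-a_j}{\alpha}\,\delta_B.
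\]
We have $f'_{ij}=-f'_{ji}$, and $\|f'_{ij}\|\le ta_ia_j$ by \eqref{speed}. So $\xi$ satisfies all the optimality conditions of \eqref{CC}.

{\em The bounds on $\theta$.} By homogeneity, assume that $\min_ia_i=1$. If $x$ is centered and $x_i=x_j$, then $\|x_i\|\le\|x\|/\sqrt2$. Since $\sum_{k<l}\|x_k-x_l\|^2=n\|x\|^2$, we also have $G(x)\le\theta^2n^{3/2}\|x\|/\sqrt2$. So \eqref{V} holds if $(\theta-1)\theta^2n^{3/2}\le4$. This is the case when $\theta\le1+3n^{-3/2}$, because then $\theta\le10/9$.

Conversely, suppose that \eqref{CC} never splits, and take $i\ne j$ with $a_i=\theta$ and $a_j=1$. From \eqref{E} we get $(\theta-1)(n-2)\le2\theta$, so $\theta\le7/5$. Put
\[
N=n-2,\qquad Q=N(N^2-1)/3,\qquad L=\big(Qn/(2N)\big)^{1/2}.
\]
Place the points on a line, with $i$ and $j$ at $L$ and the others at $N-1,N-3,\dots,1-N$, and then center them. This gives $\|x_i\|=LN/n$, $\|x\|^2=2Q$ and $G(x)\ge Q+2NL$. Hence
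\[
\frac{\|x_i\|\,G(x)}{\|x\|^2}\ge\sqrt{\frac{QN}{8n}}+\frac N2\ge\frac{n^2-5n}{5\sqrt n}+\frac{n-2}2\ge\frac{n^{3/2}}5.
\]
Now \eqref{V} yields $\theta-1\le5\theta(\theta+1)n^{-3/2}\le17n^{-3/2}$.
\end{proof}

\begin{remark}
Start from unit weights and change a single weight to $1+\varepsilon$, where $0<|\varepsilon|\le1$. By Proposition \ref{prop:near}, the scalar path still never splits. By Proposition \ref{prop:rank}, the path in the plane splits for some data as soon as $n\ge4$, however small $|\varepsilon|$ is.
\end{remark}

\section{Conclusion}\label{sec:con}
The sorting and pooling formula for the clustered lasso does not need permutation symmetry. It needs exactly the inequalities \eqref{E}, which also characterize the absence of splits. These inequalities hold in a neighborhood of equal weights, but for $n\ge7$ they leave only small modifications of the chain and of the complete graph. This explains why those two cases have stood alone. For vector-valued data and $n\ge9$ the chain is lost as well, and only nearly equal product weights remain. We have not determined all the weights for vector-valued data with $n\le8$, or for norms other than the Euclidean one.

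\end{document}
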